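\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[total={5.8in, 8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{pgfplots}
\pgfplotsset{compat=1.9}
\usepackage{hyperref}

\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\eps{\epsilon}
\def\dd{\mathrm{d}}
\def\bmu{\boldsymbol{\mu}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Loss of Synchronization in a Kuramoto Mean Field Game\\ with a Phase Shift}
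\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discounted Kuramoto mean field game is studied when each oscillator
prefers to lead the others by an angle $\delta\in(0,\pi]$. At and above an
explicit critical angle, smaller than $\pi/2$, every Nash equilibrium
converges to the uniform distribution, however strong the interaction.
Below this angle, the onset of synchronization is computed exactly, and
non-uniform rotating equilibria are constructed on a bounded interval of
interaction parameters. For angles close to the critical one, all
equilibria become incoherent outside this interval. For every fixed angle,
sufficiently strong interaction rules out non-uniform rotating equilibria
and makes the time-averaged order parameter of all equilibria arbitrarily
small. When the angle vanishes as the interaction grows, the limits of the
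rotating equilibria are identified. The main tool is a Lyapunov function
that requires neither monotonicity nor a potential.
\end{abstract}

\section{Introduction}

In the Kuramoto model \cite{Kur}, a large population of oscillators
synchronizes once the attraction between their phases overcomes the
disorder. Yin, Mehta, Meyn and Shanbhag \cite{YMMS} replaced the
prescribed dynamics by a mean field game \cite{HMC,LL}, in which each
oscillator chooses its own drift, and Carmona and Graves \cite{CG} used
such a game to model jet-lag. The starting point of this paper is the
discounted version of Carmona, Cormier and Soner \cite{CCS}. With discount
rate $\beta>0$, noise level $\sigma>0$ and interaction parameter $\kappa>0$,
they find a phase transition at
\begin{equation}
\label{eq:kc}
\kappa_c:=\beta\sigma^2+\sigma^4/2 .
\end{equation}
Non-uniform stationary equilibria exist for all $\kappa>\kappa_c$, and they
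concentrate at a point as $\kappa$ tends to infinity.

In that game, the best place for an oscillator is exactly where the others
are. We ask what remains of these results \emph{if every oscillator would
rather be slightly ahead of the others}. Thus, given a flow of
distributions $(\mu_t)_{t\ge0}$, the representative oscillator controls
$\dd X_t=\alpha_t\,\dd t+\sigma\,\dd B_t$ and minimizes
\begin{equation}
\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\Big[\kappa\,c_\delta(X_t,\mu_t)+\tfrac12\alpha_t^2\Big]\dd t,
\qquad
c_\delta(x,\mu):=\int 2\sin^2\Big(\frac{x-y-\delta}{2}\Big)\mu(\dd y).
\end{equation}
The game of \cite{CCS} is the case $\delta=0$. By reflection it suffices
to consider $\delta\in(0,\pi]$.

The classical counterpart of this \emph{phase shift} is due to Sakaguchi and
Kuramoto \cite{SK}, and for identical oscillators its effect is mild. With
the drift $-\kappa\int\sin(x-y-\delta)\,\mu_t(\dd y)$, the uniform
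distribution is linearly unstable exactly when $\kappa\cos\delta>\sigma^2$.
So a large $\kappa$ compensates for any $\delta<\pi/2$. The resulting
traveling waves are studied in \cite{Vu}.

Rational oscillators behave differently, and a heuristic argument suggests
why. The members of a tight cluster all try to get ahead, so the cluster
rotates with a speed of about $\kappa\sin\delta/\beta$. The cost of keeping up
is then quadratic in $\kappa$, while the benefit of belonging to the
cluster is only linear. For large $\kappa$ it is better to drop out.

To describe the results, define the \emph{critical angle}
$\delta_c\in(0,\pi/2)$ by
\begin{equation}
\label{eq:dc}
\sin\delta_c=\frac{\beta}{\beta+\sigma^2},
\end{equation}
and for $0<\delta<\delta_c$ set
\begin{equation}
\label{eq:kpm}
\kappa_\pm(\delta):=\frac{\beta^2}{\sin^2\delta}
\bigg(\cos\delta\pm\sqrt{1-\frac{\sin^2\delta}{\sin^2\delta_c}}\ \bigg).
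\end{equation}
As $\delta\downarrow0$, we have $\kappa_-\to\kappa_c$ and
$\kappa_+\sim2\beta^2/\delta^2$. Theorem~\ref{th:exist} constructs
non-uniform rotating equilibria for $\kappa_-<\kappa<\kappa_+$.
Theorem~\ref{th:incoherent} shows that every equilibrium, from every initial
distribution, converges to the uniform distribution if $\kappa\le\kappa_-$,
and that the same is true for all $\kappa$ if $\delta\ge\delta_c$. Hence
both $\delta_c$ and $\kappa_-$ are sharp. By Theorem~\ref{th:return},
$\kappa_+$ is also sharp when $\delta$ is close to $\delta_c$. For these angles
the population is incoherent for small $\kappa$, can synchronize for
intermediate $\kappa$, and is incoherent again for large $\kappa$.

For an arbitrary fixed $\delta$, the return to incoherence is proved in a
weaker form. The mean square order parameter of every equilibrium is
$O(1/\kappa)$ in the long run, and non-uniform rotating equilibria do not
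exist for large $\kappa$. Theorem~\ref{th:strong} determines how small the
shift must be for the full synchronization of \cite{CCS} to persist. If
$\kappa\to\infty$ and $\kappa\delta^2/\beta^2\to\lambda$, then non-uniform
rotating equilibria concentrate at a point if and only if
$\lambda\le16/\pi^2$.

Much is known when $\delta=0$. Munoz \cite{Mu} proves that the synchronized
stationary equilibrium is unique up to translations, after an earlier
result of Cesaroni and Cirant \cite{CC} for the ergodic cost and large
$\kappa$. A two-state model is solved in \cite{HS}, and intrinsic
frequencies are added in \cite{CCS2}. The work closest to ours is that of
H\"ofer \cite{Ho}. He finds a Lyapunov function for discounted
\emph{potential} games, and deduces that for $\delta=0$ and
$\kappa<\kappa_c$ all equilibria converge to the uniform distribution. For
other non-monotone games, long time results under a smallness condition are
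given in \cite{CP}, and oscillating solutions in \cite{Ci}. We also note
that in the classical model with a phase shift, certain distributions of
intrinsic frequencies allow incoherence to regain its stability as the coupling
grows \cite{OW}. Here the oscillators are identical.

For $0<\delta<\pi/2$ the game \eqref{eq:cost} is neither potential nor
monotone. Our approach is to compare the population with a copy of itself
in which each oscillator is set back by an independent exponential angle.
Entropies built from this pair, together with one term involving the value
function, give a Lyapunov function. The thresholds then follow from two sharp
functional inequalities for the pair.

The paper is organized as follows. Sections~\ref{s.notation}
and~\ref{s.game} fix the notation and define the game, and
Section~\ref{s.main} states the results. Rotating solutions are characterized
in Section~\ref{s.rotating}, constructed in Section~\ref{s.exist}, and
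analyzed for large $\kappa$ in Section~\ref{s.strong}. The Lyapunov function is
introduced in Section~\ref{s.lyap} and applied in
Section~\ref{s.incoherent}. These last two sections can be read directly after
Section~\ref{s.main}. Appendix~\ref{app} proves the monotonicity of an
explicit function.

\section{Notation}
\label{s.notation}

Let $\T:=\R/(2\pi\mathbb Z)$, and let $U(\dd x)=\dd x/(2\pi)$ be the uniform
distribution. \emph{All densities and norms are taken with respect to $U$},
and we write $\int f$ for $\int_\T f\,\dd U$. For a probability measure $\mu$
on $\T$, set $\mu(f):=\int_\T f\,\dd\mu$ and
$$
z_k(\mu):=\int_\T e^{ikx}\mu(\dd x),\qquad z(\mu):=z_1(\mu),\qquad
r(\mu):=|z(\mu)| .
$$
The number $r(\mu)$ is the \emph{order parameter}. The same notation is used
for densities. The constants $\beta,\sigma>0$ are fixed throughout, and
$$
\nu:=\sigma^2/2,\qquad \eta_c:=\cot\delta_c,\qquad\text{so that}\qquad
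\kappa_c=2\nu(\beta+\nu)=\tfrac12\beta^2\eta_c^2 .
$$
For $\delta<\delta_c$, the numbers $\kappa_\pm$ are the two roots of
\begin{equation}
\label{eq:parabola}
\kappa\cos\delta=\kappa_c+\frac{\kappa^2\sin^2\delta}{2\beta^2}.
\end{equation}

We use Wirtinger's inequality $\int\phi_x^2\ge\int\phi^2-(\int\phi)^2$, and
the sharp logarithmic Sobolev inequality on the circle \cite{EY,We}: for
every smooth positive probability density $N$,
\begin{equation}
\label{eq:lsi}
\int N\log N\le\frac12\int\frac{N_x^2}{N}.
\end{equation}

\section{Kuramoto mean field game with a phase shift}
\label{s.game}

Controls are progressively measurable processes, on a filtered probability
space that carries a Brownian motion $B$ and initial conditions $X_0$ of any
law.

\begin{definition}
A flow $\bmu=(\mu_t)_{t\ge0}$ of probability measures on $\T$ is a
\emph{solution}, or Nash equilibrium, with parameters $(\kappa,\delta)$ if
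the problem \eqref{eq:cost} with $X_0\sim\mu_0$ has an optimal control under
which $X_t\sim\mu_t$ for all $t\ge0$. A solution is \emph{rotating} if there is
$\omega\in\R$ such that each $\mu_t$ is the translation of $\mu_0$ by $\omega t$.
We then call $\mu_0$ its \emph{profile}, and say that the solution is
\emph{non-uniform} if $\mu_0\ne U$.
\end{definition}

The constant flow $U$ is always a solution. Solutions from any initial
distribution are obtained as in \cite[Lemma 4.5]{CCS}, since the shift only
composes the fixed point map used there with a rotation of the plane. The
proofs below do not use this fact.

Let $\bmu$ be a solution. Up to an additive constant, the running cost is
\begin{equation}
\label{eq:ell}
\ell(t,x)=-\kappa\re\big[e^{i(x-\delta)}\,\overline{z(\mu_t)}\big].
\end{equation}
It is a combination of $\cos x$ and $\sin x$ with bounded continuous
coefficients, and we recall the standard facts about such control problems
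from \cite[Section 9]{CCS}. The value function $v$ is a bounded
classical solution of the first equation below, it satisfies
$|v_x|\le\sup|\ell_x|/\beta\le\kappa/\beta$, and by verification the only
optimal control is the feedback $-v_x$. By Ito's formula, each
$t\mapsto z_k(\mu_t)$ is Lipschitz. For $t>0$, $\mu_t$ has a positive
density $m(t,\cdot)$, and
\begin{equation}
\label{eq:mfg}
-v_t+\beta v-\nu v_{xx}+\tfrac12v_x^2=\ell,\qquad
m_t=\nu m_{xx}+(v_xm)_x .
\end{equation}
By parabolic regularity, $v$, $m$ and their $x$-derivatives of all orders are
continuously differentiable for $t>0$. As the drift is bounded, $m$ is
bounded on $[1,\infty)\times\T$.

\section{Main Results}
\label{s.main}

Recall $\delta_c$ of \eqref{eq:dc} and $\kappa_\pm$ of \eqref{eq:kpm}. The first
result is proved in Section~\ref{s.exist}.

\begin{theorem}[Intermediate interaction: synchronization]
\label{th:exist}
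If $0<\delta<\delta_c$ and $\kappa_-(\delta)<\kappa<\kappa_+(\delta)$, then
there is a non-uniform rotating solution.
\end{theorem}

For large $\kappa$, the profiles are described by the orbits of a pendulum.
For $E\ge1$, set
$$
P_E(x):=\sqrt{2(E-\cos x)},\qquad \Omega(E):=\int P_E .
$$
The function $\Omega$ increases from $\Omega(1)=4/\pi$ to infinity. For $E>1$,
set
\begin{equation}
\label{eq:pendulum}
J(E):=\Big(\int\frac1{P_E}\Big)^{-1},\quad
m_E:=\frac{J(E)}{P_E},\quad
\rho(E):=\int m_E\cos,\quad
\Lambda:=\frac{(\Omega-J)^2}{\rho^3}.
\end{equation}
Lemma~\ref{lem:Lambda} shows that $\Lambda$ is an increasing bijection from
$(1,\infty)$ onto $(16/\pi^2,2)$. The next theorem is proved in
Section~\ref{s.strong}.

\begin{theorem}[Strong interaction: limits of rotating solutions]
\label{th:strong}
Let $\mu^k$ be the profiles of non-uniform rotating solutions with parameters
$\kappa_k\to\infty$ and $\delta_k\in(0,\pi]$. Then
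$$
\limsup_{k\to\infty}\ \kappa_k\delta_k^2/\beta^2\le2 .
$$
In particular, for each fixed $\delta\in(0,\pi]$ there is no non-uniform
rotating solution when $\kappa$ is large. If
$\kappa_k\delta_k^2/\beta^2\to\lambda$, then suitable translations of $\mu^k$
converge in law to
\begin{enumerate}[\rm(i)]
\item the Dirac measure at the origin, if $\lambda\le16/\pi^2$;
\item the measure with density $m_E$, where $\Lambda(E)=\lambda$, if
$16/\pi^2<\lambda<2$;
\item the uniform distribution, if $\lambda=2$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:exist}, every $\lambda\in[0,2]$ occurs. The remaining two
theorems concern all solutions, with no assumption on the initial
distribution. They are proved in Section~\ref{s.incoherent}.

\begin{theorem}[Large shift or weak interaction: incoherence]
\label{th:incoherent}
Suppose that either
\begin{enumerate}[\rm(i)]
\item $\delta_c\le\delta\le\pi$ and $\kappa>0$ is arbitrary, or
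\item $0<\delta<\delta_c$ and $\kappa\le\kappa_-(\delta)$.
\end{enumerate}
Then for every solution, $\mu_t$ converges in law to $U$ as $t\to\infty$. If
$\delta>\delta_c$ in {\rm(i)}, or $\kappa<\kappa_-(\delta)$ in {\rm(ii)}, the
convergence is exponential: for some $\varrho>0$ and all $k\ne0$,
$$
\sup_{t\ge0}\ e^{\varrho t}\,|z_k(\mu_t)|<\infty .
$$
\end{theorem}

\begin{theorem}[Strong interaction: return to incoherence]
\label{th:return}
\leavevmode
\begin{enumerate}[\rm(i)]
\item There is $\delta_0\in(0,\delta_c)$, depending only on $\beta$ and $\sigma$,
such that if $\delta_0<\delta<\delta_c$ and $\kappa\ge\kappa_+(\delta)$,
then every solution converges in law to $U$.
\item For all $\delta\in(0,\pi]$ and $\kappa>0$, every solution satisfies
$$
\limsup_{T\to\infty}\ \frac1T\int_0^T r(\mu_t)^2\,\dd t
\le\frac{\beta^2}{\kappa\sin^2(\delta/2)} .
$$
\end{enumerate}
\end{theorem}

Thus, for $\delta>\delta_0$, a solution that does not converge to $U$ exists if
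and only if $\delta<\delta_c$ and $\kappa_-<\kappa<\kappa_+$.

\begin{remark}
For $\delta\le\delta_0$ we do not prove that $\kappa_+$ is the exact upper
threshold. Theorem~\ref{th:strong} only shows that it is asymptotically exact
for rotating solutions as $\delta\downarrow0$. Whether all solutions converge
to $U$ for these angles and large $\kappa$ is left open, as are the
uniqueness and the stability of the rotating solutions.
\end{remark}

\subsection{Illustration of the results}

Take $\beta=1/2$ and $\sigma=1$, the values used in \cite{CCS}. Then $\kappa_c=1$ and
$\sin\delta_c=1/3$, so a shift of $20$ degrees already excludes
synchronization for all $\kappa$. For $\sin\delta=0.1$, one finds
$\kappa_-\approx1.03$ and $\kappa_+\approx48.7$. Figure~\ref{fig} shows the two
curves.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\begin{axis}[width=9.5cm,height=5.8cm,ymode=log,xmin=0,xmax=30,
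ymin=0.5,ymax=60,xlabel={$\delta$ in degrees},ylabel={$\kappa$}]
\addplot[thick,domain=0:0.7071,samples=60]
({atan(x/(1+2*x^2))},{sqrt((1+2*x^2)^2+x^2)});
\addplot[thick,dashed,domain=0.7071:6,samples=150]
({atan(x/(1+2*x^2))},{sqrt((1+2*x^2)^2+x^2)});
\addplot[dotted] coordinates {(19.47,0.5) (19.47,60)};
\node at (axis cs:8,3.2) {\small rotating solutions};
\node at (axis cs:24.8,5) {\small incoherence};
\end{axis}
\end{tikzpicture}
\caption{The curves $\kappa_-$ (solid) and $\kappa_+$ (dashed) meet at the
critical angle (dotted).}
\label{fig}
\end{figure}

\section{Rotating solutions}
\label{s.rotating}

In \cite{CCS}, stationary solutions are reduced to one real equation. We
reduce rotating solutions in the same way to one complex equation.

\subsection{System of differential equations}

For $(\gamma,\omega)\in\R^2$, consider the system
\begin{equation}
\label{eq:wave}
\beta v+\omega v_x-\nu v_{xx}+\tfrac12v_x^2=-\gamma\cos x,\qquad
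\nu m_x+(\omega+v_x)\,m=j,
\end{equation}
where $m$ is a probability density and $j$ is a constant. The same system, and
its linearization at $\gamma=0$, appear in \cite{CCS2} for an oscillator with an
intrinsic frequency. The first equation has a unique smooth solution. Its
linearization is invertible by the maximum principle, so $v$ depends smoothly on
$(\gamma,\omega)$. The same is true of $m$, which is proportional to
$\int_{x-2\pi}^x\exp([\omega(y-x)+v(y)-v(x)]/\nu)\,\dd y$.

\begin{lemma}
\label{lem:identities}
For $\gamma>0$,
$$
\gamma\im z(m)=\beta\int v_xm=\beta(j-\omega),\qquad
\gamma\re z(m)=\int v_{xx}^2m+\beta\nu\int\frac{m_x^2}{m}>0 .
$$
\end{lemma}

\begin{proof}
Integrating the second equation gives $j=\omega+\int v_xm$. It also implies that
$\int[(\omega+v_x)\phi_x-\nu\phi_{xx}]m=0$ for every smooth $\phi$. Differentiate
the first equation once and twice, and integrate against $m$. The results are
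$$
\beta\int v_xm=\gamma\int m\sin,\qquad
\int(\beta v_{xx}+v_{xx}^2)m=\gamma\int m\cos .
$$
Moreover, $\int v_{xx}m=-\int(\omega+v_x)m_x=\nu\int m_x^2/m$. The strict
inequality holds because $v$ is not constant.
\end{proof}

\subsection{Characterization}

For $\gamma>0$, set $\Phi(\gamma,\omega):=\gamma/z(m)$. Then
\begin{equation}
\label{eq:Phi}
\re\Phi>0,\qquad|\Phi|\ge\gamma,\qquad
\Phi(\gamma,-\omega)=\overline{\Phi(\gamma,\omega)},
\end{equation}
where the last identity follows from the reflection $x\mapsto-x$. At $\gamma=0$ we
have $v=0$ and $m=1$, and differentiating \eqref{eq:wave} gives
$$
\partial_\gamma v=-\re\frac{e^{ix}}{\beta+\nu+i\omega},\qquad
\partial_\gamma m=\re\frac{e^{ix}}{(\nu-i\omega)(\beta+\nu+i\omega)} .
$$
Hence $\Phi$ extends continuously to $[0,\infty)\times\R$, with
\begin{equation}
\label{eq:Phi0}
\Phi(0,\omega)=2(\nu+i\omega)(\beta+\nu-i\omega)=\kappa_c+2\omega^2+2i\beta\omega .
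\end{equation}

\begin{proposition}
\label{p.char}
Up to translations, the profiles of the non-uniform rotating solutions are
exactly the densities $m$ of \eqref{eq:wave} with $\gamma>0$ and
$\Phi(\gamma,\omega)=\kappa e^{i\delta}$.
\end{proposition}

\begin{proof}
Consider a rotating solution. If $z(\mu_0)=0$, the optimal control vanishes,
so $|z_k(\mu_t)|=e^{-\nu k^2t}|z_k(\mu_0)|$. These moduli are constant in time,
and therefore $\mu_0=U$. Otherwise, translate $\mu_0$ so that
$z(\mu_0)=re^{-i\delta}$ with $r>0$, and set $\gamma:=\kappa r$. By
\eqref{eq:ell}, $\ell=-\gamma\cos(x-\omega t)$. Then the value function and the
density depend only on $x-\omega t$, the system \eqref{eq:mfg} becomes
\eqref{eq:wave}, and $\Phi(\gamma,\omega)=\kappa e^{i\delta}$.

Conversely, if this equation holds with $\gamma>0$, then the flow $m(x-\omega t)$
is non-uniform and has the running cost $-\gamma\cos(x-\omega t)$. By
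verification, the feedback $-v_x(x-\omega t)$ is optimal. It reproduces the
flow by the second equation in \eqref{eq:wave}.
\end{proof}

\subsection{Fast rotation}

\begin{lemma}
\label{lem:fast}
For all $\gamma>0$ and $\omega$, we have $(\omega+v_x)^2\le\omega^2+4\gamma$. If
$\omega\to\infty$ and $\gamma/\omega^2\to0$, then $m\to1$ uniformly, and
$$
z(m)\sim\frac{\gamma}{2\omega^2},\qquad \omega-j\sim\frac{\gamma^2}{2\omega^3}.
$$
\end{lemma}

\begin{proof}
By the maximum principle, $|\beta v|\le\gamma$. So at an extremum of $v_x$, the
first equation in \eqref{eq:wave} gives $|(\omega+v_x)^2-\omega^2|\le4\gamma$. This
proves the first claim. Let $\omega>0$. As long as $4\gamma<\omega^2$, it also shows
that $\min(\omega+v_x)\neq0$. This minimum is continuous in $\gamma$ and equals
$\omega$ at $\gamma=0$, so it is at least $\sqrt{\omega^2-4\gamma}$. Consequently,
$p:=\omega v_x/\gamma$ satisfies $|p|\le4$.

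Set $\eps:=\gamma/\omega^2$ and $h:=(m-1)/\eps$. Then \eqref{eq:wave} reads
$$
p-\frac\nu\omega p_x=-\cos x-\Big[\frac{\beta v}{\gamma}+\frac{\eps p^2}{2}\Big],
\qquad
h+\frac\nu\omega h_x=-pm+\int pm .
$$
The term in brackets has mean zero and oscillation $O(1/\omega+\eps)$, so it tends
to zero uniformly. By evaluation at an extremum,
$\|f\|_\infty\le\|f\pm\frac\nu\omega f_x\|_\infty$ for every smooth $f$. With
$f=p+\cos$, this gives $p\to-\cos$ uniformly. With $f=h$, it gives
$\|h\|_\infty\le8(1+\eps\|h\|_\infty)$, so $h$ is bounded and $m\to1$. With
$f=h-\cos$, it then gives $h\to\cos$. Finally, $z(m)=\eps\int e^{ix}h$ and
$\omega-j=-(\gamma\eps/\omega)\int ph$.
\end{proof}

\section{Partial self-organization}
\label{s.exist}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Set $\xi:=\kappa e^{i\delta}$. By \eqref{eq:parabola}, the hypothesis says that
$\re\xi>\kappa_c+(\im\xi)^2/(2\beta^2)$. In view of \eqref{eq:Phi0},
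$\Phi(0,\omega)-\xi$ never belongs to $[0,\infty)$. So by
Proposition~\ref{p.char}, it suffices to show that $\Phi-\xi$ vanishes somewhere in
$[0,\infty)\times\R$.

Suppose that it does not. Then $\Phi-\xi$ has a continuous argument $\vartheta$ on
this half-plane, which we can choose so that $\vartheta(0,\omega)\in(0,2\pi)$ for all
$\omega$. By \eqref{eq:Phi0}, $\vartheta(0,\omega)$ tends to $0$ as $\omega\to\infty$, and to
$2\pi$ as $\omega\to-\infty$. Therefore, every large half-circle centered at the
origin contains a point where $\vartheta=\pi$. At such a point $\Phi=\xi-a$ with
$a>0$, and since $\re\Phi>0$, we obtain $|\Phi|<\kappa$. But \eqref{eq:Phi},
\eqref{eq:Phi0} and Lemma~\ref{lem:fast} imply that $|\Phi|\to\infty$ as
$\gamma+|\omega|\to\infty$. This is a contradiction.
\end{proof}

\section{Strong interaction: \texorpdfstring{$\kappa\to\infty$}{large kappa}}
\label{s.strong}

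When $\omega$ is of order $\sqrt\gamma$, the Eikonal equation of \cite{CCS} is replaced by
the cell problem of the pendulum \cite{LPV}. Its effective Hamiltonian is
constant for speeds up to $4/\pi$, which explains the constant
$16/\pi^2$. The proof below is direct. Its second step adapts a quadratic
identity from weak KAM theory, cf.~\cite{EG}.

\begin{proposition}
\label{p.limit}
In \eqref{eq:wave}, let $\gamma\to\infty$ and $\omega/\sqrt\gamma\to c\in[0,\infty)$. If
$c\le4/\pi$, then $j/\sqrt\gamma\to0$ and $m$ converges in law to the Dirac measure
at the origin. If $c=\Omega(E)$ with $E>1$, then $j/\sqrt\gamma\to J(E)$ and $m$
converges in law to $m_E$.
\end{proposition}

\begin{proof}
Set $b:=(\omega+v_x)/\sqrt\gamma$ and $\eps:=\nu/\sqrt\gamma$. By Lemma~\ref{lem:fast}, $b$ is
uniformly bounded, and so the oscillation of $v/\gamma$ tends to zero. Also,
$v/\gamma$ and $j/\sqrt\gamma=\int bm$ are bounded. Passing to a subsequence, we may
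assume that $j/\sqrt\gamma\to j_*$, that $m$ converges in law to some $\mu_*$, and that
for some constant $E_*$,
\begin{equation}
\label{eq:scaled}
\tfrac12b^2-\eps b_x+\cos x\to E_*\ \text{ uniformly},\qquad
\eps m_x+bm=\frac j{\sqrt\gamma},\qquad\int b\to c .
\end{equation}
It suffices to identify $j_*$ and $\mu_*$.

\emph{Step 1.} Let $f$ be a smooth positive probability density. By
Cauchy--Schwarz,
$$
\int(\tfrac12b^2-\eps b_x)f
=\frac12\int\Big(b+\eps\frac{f_x}f\Big)^2f-\frac{\eps^2}2\int\frac{f_x^2}f
\ge\frac{(\int b)^2}{2\int f^{-1}}-\frac{\eps^2}2\int\frac{f_x^2}f .
$$
Hence $E_*\ge\int f\cos+c^2/(2\int f^{-1})$. Concentrating $f$ at the origin gives
$E_*\ge1$. If $c=\Omega(E)$ with $E>1$, take $f=m_E$. Since
\begin{equation}
\label{eq:virial}
E-\rho(E)=\frac12\int P_E^2\,m_E=\frac12\,\Omega(E)J(E),
\end{equation}
we obtain $E_*\ge E$.

\emph{Step 2.} Let $P$ be Lipschitz with $\int P=c$, and set
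$\tilde P:=P-c+\int b$. As $b-\tilde P$ has mean zero, the equation for $m$ gives
$\int b(b-\tilde P)m=\eps\int(b_x-P_x)m$. Therefore,
\begin{equation}
\label{eq:kam}
\frac12\int(b-\tilde P)^2m
=\int\big(\tfrac12\tilde P^2-\eps P_x-\tfrac12b^2+\eps b_x\big)m
\ \longrightarrow\ \mu_*\big(\tfrac12P^2+\cos\big)-E_* .
\end{equation}
If this limit is zero, then we can pass to the limit in the equation for $m$, in the
sense of distributions, and obtain $P\mu_*=j_*U$.

\emph{Step 3.} If $c=\Omega(E)$ with $E\ge1$, take $P=P_E$. The limit in
\eqref{eq:kam} is $E-E_*$. It is non-negative, so it vanishes by Step 1, and
$P_E\,\mu_*=j_*U$. For $E>1$ this is the claim. For $E=1$, the function $1/P_1$
is not integrable. Hence $j_*=0$, and $\mu_*$ is concentrated at the only zero of
$P_1$.

If $c<4/\pi$, take $P=\theta P_1$ with $\theta:=\pi c/4<1$. The limit in \eqref{eq:kam} is
$(\theta^2-1)\mu_*(1-\cos)+(1-E_*)$. Both terms are non-positive, so both vanish.
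Thus $\mu_*$ is the Dirac measure at the origin, and $j_*=\mu_*(P)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
Let $(\gamma_k,\omega_k)$ be given by Proposition~\ref{p.char}, and let $(m_k,j_k)$ be as in
\eqref{eq:wave}. Then $\gamma_k=\kappa_kr(m_k)$, and by Lemma~\ref{lem:identities},
$\delta_k<\pi/2$ and
$$
\lambda_k:=\frac{\kappa_k\sin^2\delta_k}{\beta^2}=\frac{(\omega_k-j_k)^2}{\gamma_k\,r(m_k)^3}.
$$
The last expression and the claimed limit measures are invariant under the
reflection $x\mapsto-x$, so in computing their limits we may assume that $\omega_k\ge0$.
As $\Phi$ is continuous and $|\Phi(\gamma_k,\omega_k)|=\kappa_k$, we have
$\gamma_k+\omega_k\to\infty$.

Consider any subsequence along which $\omega_k/\sqrt{\gamma_k}\to c\in[0,\infty]$. If $c$ is
finite, then $\gamma_k\to\infty$ and Proposition~\ref{p.limit} applies. For $c\le4/\pi$, the
limit of $m_k$ is the Dirac measure and $\lambda_k\to c^2\le16/\pi^2$. For
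$c=\Omega(E)$ with $E>1$, it is $m_E$ and $\lambda_k\to\Lambda(E)$. If $c=\infty$, then
$\omega_k\to\infty$, and Lemma~\ref{lem:fast} gives $m_k\to1$ and $\lambda_k\to2$.

By Lemma~\ref{lem:Lambda}, $\limsup\lambda_k\le2$. Hence $\delta_k\to0$ and
$\lambda_k\sim\kappa_k\delta_k^2/\beta^2$. The same lemma shows that the limit of $\lambda_k$
determines $c$, and therefore the limit of $m_k$.
\end{proof}

\section{A Lyapunov function}
\label{s.lyap}

\subsection{Setting}

Fix $\eta>0$, and let $R:=(1-\eta\partial_x)^{-1}$, so that
$Rf(x)=\int_0^\infty e^{-a}f(x+\eta a)\,\dd a$. For a smooth positive probability density
$m$, set
\begin{equation}
\label{eq:n}
n:=Rm,\qquad\text{so that}\qquad\eta\,n_x=n-m .
\end{equation}
If $X$ has density $m$, and $A$ is an independent exponential random variable with
mean $\eta$, then $X-A$ has density $n$. The kernel of $R$ on $\T$ is bounded above and away from zero.
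Hence so is $n$, uniformly in $m$ and locally uniformly in $\eta$.

Set $\bar m:=(m+n)/2$ and $s:=\log(m/n)$. We measure the distance between $m$ and $n$ in
four ways:
$$
Z:=\Big|\int e^{ix}(m-n)\Big|^2,\quad
\Delta:=\int\frac{(m-n)^2}{\bar m},\quad
\cJ:=\int(m-n)s,\quad
\cI:=\int\bar m\,s_x^2 .
$$
By \eqref{eq:n}, $z_k(n)=z_k(m)/(1+ik\eta)$. With Cauchy--Schwarz, this gives
\begin{equation}
\label{eq:modes}
\frac{k^2\eta^2}{1+k^2\eta^2}\,|z_k(m)|^2=\Big|\int e^{ikx}(m-n)\Big|^2\le\Delta .
\end{equation}
In particular, $Z=\eta^2r(m)^2/(1+\eta^2)$.

\subsection{The main identity}

Let $(v,m)$ be the pair \eqref{eq:mfg} of a solution, and define the above quantities at
each $t>0$. Set
$$
p:=v_x,\qquad q:=R(pm)/n,\qquad g:=q-p,\qquad W:=g-\nu s_x .
$$
Applying $R$ to the equation for $m$, and expanding $qn-\eta(qn)_x=pm$ by means of
\eqref{eq:n}, we obtain
\begin{equation}
\label{eq:q}
n_t=\nu n_{xx}+(qn)_x,\qquad\eta\,q_x\,n=g\,m .
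\end{equation}
The Lyapunov function is
$$
\cE(t):=\eta^2\int v_{xx}\,n-\nu\cJ-\beta\eta^2\int n\log n .
$$
Its first term equals $\eta\int v_x(m-n)$, and the other two are non-positive. Hence
\begin{equation}
\label{eq:bound}
\cE(t)\le2\eta\kappa/\beta,\qquad t>0 .
\end{equation}

Two features of the next computation have known origins. The weight $\bar m$
arises as in the uniqueness argument of Lasry and Lions \cite{LL}. The passage from $g$ to
$W$ corresponds to the substitution $v+\nu\log m$ used in \cite{Ho}.

\begin{proposition}
\label{p.identity}
Set $\cD:=\int W^2\bar m+\beta\nu\cJ+\nu^2\cI$. For all $t>0$,
$$
\cE'=\cD-\beta\eta\int W(m-n)-\kappa(\cos\delta-\eta\sin\delta)\,Z .
$$
\end{proposition}

\begin{proof}
\emph{Step 1.} By \eqref{eq:mfg}, $p_t=\beta p-\nu p_{xx}+pp_x-\ell_x$. When we differentiate
$\int p_xn$, the terms containing $\nu$ cancel, leaving
$$
\frac{\dd}{\dd t}\int p_xn=\beta\int p_xn+\int p_x\big[(qn)_x-pn_x\big]-\int\ell_{xx}n .
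$$
By \eqref{eq:n} and \eqref{eq:q}, $(qn)_x-pn_x=q_xn+gn_x=gn/\eta$. Writing
$p_x=q_x-g_x$ and integrating by parts,
\begin{align}
\eta\int p_xn&=\int gm+\int g(n-m)=\int gn,\label{eq:pxn}\\
\eta\int p_x\,gn&=\int g^2m+\frac12\int g^2(n-m)=\int g^2\bar m .\nonumber
\end{align}
By \eqref{eq:ell},
$$
\eta^2\int\ell_{xx}n=\kappa\eta^2r(m)^2\re\frac{e^{-i\delta}}{1+i\eta}
=\kappa(\cos\delta-\eta\sin\delta)Z .
$$
Therefore,
\begin{equation}
\label{eq:step1}
\eta^2\frac{\dd}{\dd t}\int p_xn
=\beta\eta\int gn+\int g^2\bar m-\kappa(\cos\delta-\eta\sin\delta)Z .
\end{equation}

\emph{Step 2.} The equations for $m$ and $n$ give
$$
\cJ'=\int m_t(s-e^{-s})-\int n_t(s+e^{s})
=\int(q-p-\nu s_x)\,s_x\,(m+n)=2\int Ws_x\bar m .
$$
Also, $\eta\int s_xn=-\eta\int sn_x=\cJ$. As $g=W+\nu s_x$, it follows that
\begin{equation}
\label{eq:step2}
\int g^2\bar m=\int W^2\bar m+\nu\cJ'+\nu^2\cI,\qquad
\eta\int gn=\eta\int Wn+\nu\cJ .
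\end{equation}

\emph{Step 3.} Since $m/n=1-\eta n_x/n$, we have
$\int s_xm=\int(m/n)_x\,n=\eta\int n_x^2/n$. Then, by \eqref{eq:q},
\begin{equation}
\label{eq:step3}
\eta\frac{\dd}{\dd t}\int n\log n=-\nu\eta\int\frac{n_x^2}n+\int gm=\int Wm .
\end{equation}
Substitute \eqref{eq:step2} into \eqref{eq:step1}, and subtract $\nu\cJ'$ and $\beta\eta$ times
\eqref{eq:step3}.
\end{proof}

\subsection{Estimates}

In the limit $\eta\downarrow0$, the last inequality of the next proposition becomes
$\int m(\log m)_{xx}^2\ge\int m(\log m)_x^2$, which is the inequality used in
\cite[Lemma 3.3]{Ho}.

\begin{proposition}
\label{p.ineq}
For every $\eta>0$ and every smooth positive probability density $m$,
$$
2Z\le\Delta\le4,\qquad\cJ\ge\Delta+\frac{\Delta^2}{12},\qquad\cI\ge\Delta .
$$
\end{proposition}

\begin{proof}
\emph{Step 1. A change of variable.} Set $y:=x-\frac\eta2\log n(x)$. Then
$\dd y/\dd x=\bar m/n>0$, so $x\mapsto y$ is a diffeomorphism of $\T$. Define
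$$
N(y):=n(x),\qquad Y:=\frac{m-n}{m+n}=-\frac\eta2\,\frac{N_y}N\in(-1,1).
$$
We have $\bar m\,\dd x=N\dd y$, so $N$ is a probability density. Moreover,
$\dd x=(1-Y)\dd y$, $m=(1+Y)\bar m$, and $s=2\operatorname{artanh}Y$. Integrals involving
$N$ are taken in the variable $y$. We obtain
\begin{gather}
\Delta=4\int NY^2=\eta^2\int\frac{N_y^2}N,\qquad
\cJ=4\int NY\operatorname{artanh}Y,\label{eq:y1}\\
\int ms_x^2=4\int\frac{NY_y^2}{(1+Y)(1-Y)^4},\qquad
\cI=4\int\frac{NY_y^2}{(1+Y)^2(1-Y)^4}.\label{eq:y2}
\end{gather}
Thus $\Delta\le4$. The bound on $\cJ$ follows from $Y\operatorname{artanh}Y\ge Y^2+Y^4/3$ and
Jensen's inequality.

\emph{Step 2. The bound on $Z$.} Since $e^{ix}=e^{iy}N^{i\eta/2}$, integration by parts and
Fubini's theorem give
$$
\int e^{ix}(m-n)=-\eta\int e^{iy}N^{i\eta/2}N_y
=i\eta\int_0^\infty a^{i\eta/2}\Big(\int e^{iy}\,\mathbf 1_{\{N>a\}}\Big)\dd a .
$$
Among the sets $A$ of a given measure, $|\int e^{iy}\mathbf 1_A|$ is maximal for an arc.
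Hence $\sqrt Z\le\eta\,r_*$, where $r_*:=\int N^*\cos$ and $N^*$ is the symmetric decreasing
rearrangement of $N$. By the variational formula for the entropy,
$$
\int N\log N=\int N^*\log N^*\ge2r_*^2-\log\int e^{2r_*\cos}\ge r_*^2 ,
$$
because $\int e^{2r_*\cos}=\sum_kr_*^{2k}/(k!)^2\le e^{r_*^2}$. Now \eqref{eq:lsi} and
\eqref{eq:y1} give $\Delta\ge2\eta^2r_*^2\ge2Z$.

\emph{Step 3. We claim that $\int ms_x^2\ge\Delta$.} We return to the variable $x$, and set
$f:=\sqrt{m/n}$ and $\phi:=\sqrt n\,(f-1)$. Since $\eta n_x=n(1-f^2)$,
$$
\phi_x=\sqrt n\,\Big[f_x-\frac{(f-1)(f^2-1)}{2\eta}\Big].
$$
The function $G(f):=\frac14(f-1)^4+\frac23(f-1)^3$ satisfies $G'(f)=(f-1)(f^2-1)$. So the
cross term in $\int\phi_x^2$ is $-\eta^{-1}\int n\,G(f)_x=-\eta^{-2}\int n(f^2-1)G(f)$, and
$$
\int\phi_x^2=\int nf_x^2-\frac1{6\eta^2}\int n(f-1)^4(f+1)
\le\int nf_x^2=\frac14\int ms_x^2 .
$$
Both $f^2-1$ and $\sqrt n\,(f^2-1)$ are derivatives of periodic functions. Hence $\int f^2=1$ and
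$\int\phi=-\frac12\int\sqrt n\,(f-1)^2$. By Cauchy--Schwarz,
$$
\Big(\int\phi\Big)^2\le\frac14\int(1+f^2)\int\frac{n(f-1)^4}{1+f^2}
=\int\frac{n(f-1)^4}{2(1+f^2)} .
$$
Wirtinger's inequality now gives
$$
\frac14\int ms_x^2\ge\int n(f-1)^2\Big[1-\frac{(f-1)^2}{2(1+f^2)}\Big]
=\int\frac{n(f^2-1)^2}{2(1+f^2)}=\frac\Delta4 .
$$

\emph{Step 4. From the weight $m$ to the weight $\bar m$.} We keep $N$ and change $\eta$ to
$\tilde\eta:=2\eta/3$. Set $\tilde Y:=2Y/3$, $\tilde x:=y+\frac{\tilde\eta}2\log N(y)$, and
$\tilde n(\tilde x):=N(y)$. Then $\dd\tilde x=(1-\tilde Y)\dd y$, and $\tilde n$ is a probability density
because $\int NY=0$. So is
$$
\tilde m:=\tilde n-\tilde\eta\,\tilde n_{\tilde x}=N\,\frac{1+\tilde Y}{1-\tilde Y}>0 .
$$
The construction of Step 1, applied to $(\tilde m,\tilde\eta)$, returns $y$, $N$ and $\tilde Y$. By
\eqref{eq:y1} and \eqref{eq:y2}, Step 3 for this pair states that
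$$
\int\frac{NY_y^2}{(1+\frac23Y)(1-\frac23Y)^4}\ge\int NY^2 .
$$
The weighted arithmetic-geometric mean inequality gives
$1\pm\frac23Y\ge(1\pm Y)^{5/6}(1\mp Y)^{1/6}$. Therefore,
$$
(1+\tfrac23Y)(1-\tfrac23Y)^4\ge(1+Y)^{3/2}(1-Y)^{7/2}\ge(1+Y)^2(1-Y)^4 ,
$$
and \eqref{eq:y2} yields $\cI\ge\Delta$.
\end{proof}

The following refinement is needed only for the upper threshold $\kappa_+$.

\begin{lemma}
\label{lem:stability}
There is a constant $K$, depending only on $\eta_c$, such that for all
$\eta\in[\eta_c,2\eta_c]$ and all smooth positive probability densities $m$,
$$
\Delta-2Z\le K\,(\cI-\Delta+\Delta^2).
$$
\end{lemma}

\begin{proof}
Below, $C$ denotes constants depending only on $\eta_c$, and $\|\cdot\|$ is the norm of
$H^1(\T)$. Since $\cI\ge\Delta$, the claim is clear if $\cI\ge2\Delta$, or if $\Delta$ is bounded away from
zero. So we assume that $\cI\le2\Delta$ and that $\Delta$ is small.

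As $\bar m\ge1/C$ and $s$ vanishes somewhere, $\|s\|^2\le C\Delta$. Likewise, $\log n$ vanishes
somewhere and $\eta(\log n)_x=1-e^s$, so $\|\log n\|^2\le C\Delta$. Hence $h:=m-1=ne^s-1$
satisfies $\|h\|^2\le C\Delta$.

The map $h\mapsto n-1$ is a linear contraction of $H^1(\T)$ that commutes with translations.
Set $d:=m-n$. Expanding $1/m$, $1/n$ and $1/\bar m$ in geometric series, we find
$$
\Delta=\int d^2+A_1(h,h,h)+O(\|h\|^4),\qquad
\cI=\int d_x^2+A_2(h,h,h)+O(\|h\|^4),
$$
where $A_1,A_2$ are translation invariant trilinear forms on $H^1(\T)$ of norm at most
$C$. Write $h=h_1+h_2$, where $h_1$ is the projection of $h$ on the span of $\cos$ and $\sin$.
Translation by $\pi$ changes the sign of $h_1$, so $A_i(h_1,h_1,h_1)=0$. Consequently,
$|A_i(h,h,h)|\le C\Delta\|h_2\|$. By \eqref{eq:modes} and Parseval's identity,
$$
\int d_x^2-\int d^2\ge\|h_2\|^2/C,\qquad\int d^2-2Z\le\|h_2\|^2 .
$$
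With Young's inequality, the first bound gives $\|h_2\|^2\le C(\cI-\Delta+\Delta^2)$, and the
second gives $\Delta-2Z\le C(\|h_2\|^2+\Delta^2)$.
\end{proof}

\section{Incoherence}
\label{s.incoherent}

\subsection{A convergence criterion}

Set
$$
\Theta(\kappa,\eta):=\tfrac12\beta^2(\eta_c^2-\eta^2)-\kappa(\cos\delta-\eta\sin\delta).
$$
For every $a>0$, completing the square gives
\begin{equation}
\label{eq:square}
a\int W^2\bar m-\beta\eta\int W(m-n)\ge-\frac{\beta^2\eta^2}{4a}\,\Delta .
\end{equation}
We use this with $a=1$ in Proposition~\ref{p.identity}. As $\beta\nu+\nu^2=\beta^2\eta_c^2/4$, the
result is
\begin{equation}
\label{eq:key}
\cE'\ge\beta\nu(\cJ-\Delta)+\nu^2(\cI-\Delta)
+\frac{\beta^2}4(\eta_c^2-\eta^2)(\Delta-2Z)+\Theta(\kappa,\eta)Z .
\end{equation}

\begin{lemma}
\label{lem:criterion}
There is $\eta_0>\eta_c$, depending only on $\beta$ and $\sigma$, with the following property.
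If $\Theta(\kappa,\eta)\ge0$ for some $\eta\in(0,\eta_0]$, then every solution converges in law to $U$.
If $\Theta(\kappa,\eta)>0$ for some $\eta\in(0,\eta_c)$, the convergence is exponential in the sense of
Theorem~\ref{th:incoherent}.
\end{lemma}

\begin{proof}
Choose $\eta_0\in(\eta_c,2\eta_c]$ so that
$\frac14\beta^2(\eta_0^2-\eta_c^2)K\le\min\{\nu^2,\beta\nu/24\}$. We apply
Proposition~\ref{p.ineq} to \eqref{eq:key}, and also Lemma~\ref{lem:stability} if $\eta>\eta_c$.
This gives $\cE'\ge\beta\nu\Delta^2/24$. By \eqref{eq:bound}, $\Delta^2$ is integrable on $[1,\infty)$. By
\eqref{eq:modes}, so is $|z_k(\mu_t)|^4$ for each $k\ne0$. As $z_k(\mu_t)$ is Lipschitz in $t$, it tends
to zero. Hence $\mu_t$ converges in law to $U$.

Now let $\eta<\eta_c$ and $\Theta(\kappa,\eta)>0$. By Propositions~\ref{p.identity} and~\ref{p.ineq},
and \eqref{eq:square} with $a=1-\eps$,
$$
\cE'-\eps\cD\ge\frac{\beta^2}4\Big[(1-\eps)\eta_c^2-\frac{\eta^2}{1-\eps}\Big]\Delta
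-\kappa(\cos\delta-\eta\sin\delta)Z .
$$
For small $\eps>0$ the coefficient of $\Delta$ is positive, and since $\Delta\ge2Z$, the right-hand side is
non-negative.

We claim that $|\cE|\le C\cD$ on $[1,\infty)$. There, $m$, $n$ and $1/n$ are bounded. With
Wirtinger's inequality and \eqref{eq:n},
$$
\eta^2\|n-1\|_2^2\le\|m-n\|_2^2\le C\Delta\le C\cD,\qquad
\|g\|_2^2\le C\int(W^2+\nu^2s_x^2)\bar m\le C\cD .
$$
Since $\int n\log n\le\|n-1\|_2^2$, this controls the last two terms of $\cE$. For the first term,
\eqref{eq:q} implies that $\int gm/n=0$. So by \eqref{eq:pxn},
$$
\eta\Big|\int v_{xx}n\Big|=\Big|\int g\Big(n-1+\frac{n-m}n\Big)\Big|\le C\cD .
$$
This proves the claim, and hence $\cE'\ge3\varrho|\cE|$ on $[1,\infty)$ for some $\varrho>0$. A positive
value of $\cE$ would then lead to exponential growth, contradicting \eqref{eq:bound}. So $\cE\le0$,
$|\cE(t)|\le Ce^{-3\varrho t}$, and for $k\neq0$,
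$$
\int_t^\infty|z_k(\mu_u)|^2\,\dd u\le C\int_t^\infty\cD\,\dd u\le C|\cE(t)|\le Ce^{-3\varrho t}.
$$
If $L_k$ is a Lipschitz constant of $z_k(\mu_t)$, the left-hand side is at least
$|z_k(\mu_t)|^3/(3L_k)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:incoherent} and~\ref{th:return}}

For $\delta<\delta_c$, set $\eta_\pm:=\kappa_\pm\sin\delta/\beta^2$. By \eqref{eq:parabola}, we have
$\eta_-\eta_+=\eta_c^2$ and $\Theta(\kappa_\pm,\eta_\pm)=0$. Since $\Theta$ is affine in $\kappa$,
\begin{equation}
\label{eq:Theta}
\Theta(\kappa,\eta_\pm)=\frac{\beta^2}2\,(\eta_c^2-\eta_\pm^2)\Big(1-\frac\kappa{\kappa_\pm}\Big),
\qquad\eta_-<\eta_c<\eta_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:incoherent}]
In case (i), $\Theta(\kappa,\eta_c)=\kappa\sin(\delta-\delta_c)/\sin\delta_c\ge0$. If $\delta>\delta_c$, this is
positive, and so is $\Theta(\kappa,\eta)$ for $\eta$ slightly smaller than $\eta_c$. In case (ii),
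\eqref{eq:Theta} gives $\Theta(\kappa,\eta_-)\ge0$, with strict inequality if $\kappa<\kappa_-$.
In both cases Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:return}]
(i) By \eqref{eq:kpm}, $\eta_+\to\eta_c$ as $\delta\uparrow\delta_c$. Choose $\delta_0$ so that $\eta_+\le\eta_0$ on
$(\delta_0,\delta_c)$. For $\kappa\ge\kappa_+$, \eqref{eq:Theta} gives $\Theta(\kappa,\eta_+)\ge0$, and
Lemma~\ref{lem:criterion} applies.

(ii) The case $\delta=\pi$ follows from Theorem~\ref{th:incoherent}. For $\delta<\pi$, take
$\eta=\cot(\delta/2)$. Then $\eta\sin\delta-\cos\delta=1$ and $Z=\eta^2\sin^2(\delta/2)\,r(\mu_t)^2$. By
Proposition~\ref{p.identity}, \eqref{eq:square} and the bound $\Delta\le4$,
$$
\cE'(t)\ge\eta^2\big[\kappa\sin^2(\delta/2)\,r(\mu_t)^2-\beta^2\big].
$$
We integrate over $[1,T]$, divide by $T$, and use \eqref{eq:bound}.
\end{proof}

\appendix

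\section{A Monotonicity Result}
\label{app}

\begin{lemma}
\label{lem:Lambda}
The function $\Lambda$ of \eqref{eq:pendulum} is strictly increasing on $(1,\infty)$. Its limits
are $16/\pi^2$ as $E\downarrow1$, and $2$ as $E\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1. The limits.} Clearly $\rho>0$, and $\Omega>J$ by Cauchy--Schwarz. By
\eqref{eq:virial}, $a:=\Omega J/2=E-\rho$. As $E\downarrow1$, we have $\Omega\to4/\pi$ and $J\to0$, so
$\rho\to1$. As $E\to\infty$,
$$
\Omega=\sqrt{2E}\Big(1-\frac1{16E^2}+O(E^{-4})\Big),\qquad
J=\sqrt{2E}\Big(1-\frac3{16E^2}+O(E^{-4})\Big),
$$
so $\rho\sim1/(4E)$. Both limits of $\Lambda$ follow.

\emph{Step 2. A planar system.} Set $S:=E^2-1$. Integrating
$(\sin x/P_E)_x=SP_E^{-3}-P_E/4$ gives $4S\int P_E^{-3}=\Omega$. Therefore,
$$
\Omega'=\frac1J,\qquad J'=\frac{aJ}{2S},\qquad\rho'=-\frac Q{2S},
\qquad\text{where}\quad Q:=a^2-S=1-\rho^2-2a\rho .
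$$
The Cauchy--Schwarz inequality $(\int P_E^{-1})^2<\int P_E\int P_E^{-3}$ says that $Q>0$. So
$\tau:=-\log\rho$ increases with $E$, and we denote derivatives in $\tau$ by dots. Set
$$
u:=\frac{2\dot J}J=\frac{2a\rho}Q,\qquad w:=\frac{2\dot\Omega}\Omega=\frac{2\rho S}{aQ}.
$$
Then $w>0$ and $u-w=2\rho/a>0$. By Step 1, $u$ and $w$ tend to $1$ as $E\to\infty$. From
$\dot E=aw$ and $\dot a=a(u+w)/2$ we obtain $\dot S/S=2u+u(u-w)$ and $\dot Q/Q=u(1-w)$. Hence
\begin{equation}
\label{eq:planar}
\frac{\dot u}u=uw-1-\frac{u-w}2,\qquad\frac{\dot w}w=u^2-1+\frac{u-w}2 .
\end{equation}

\emph{Step 3.} Set $h:=uw(1+2u)/3$. By \eqref{eq:planar},
$$
(1+2u)\,\dot h/h=2(u-1)^2(u+2)+6(h-1).
$$
Suppose that $h\ge1$ at some point. By Gronwall's inequality, $h\ge1$ from that point
on, and so $h$ is non-decreasing there. Since $h$ tends to $1$, it follows that $h\equiv1$ there.
The equation then forces $u=w=1$, which contradicts $u>w$. Thus $h<1$ everywhere.

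\emph{Step 4.} Set $F:=\Omega(w+3)/[J(u+3)]$. By \eqref{eq:planar},
$$
\frac{\dot F}F=\frac{w-u}2+\frac{\dot w}{w+3}-\frac{\dot u}{u+3}
=\frac{3(u-w)(h-1)}{2(u+3)(w+3)}<0 .
$$
As $F\to1$ when $E\to\infty$, we conclude that $F>1$. Finally,
$$
(\Omega-J)\,\dot\Lambda/\Lambda=2(\dot\Omega-\dot J)+3(\Omega-J)=\Omega(w+3)-J(u+3),
$$
which is positive because $F>1$.
\end{proof}

\end{document}
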